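\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\far}{\mathrm{far}}

\title{Transients Without Filter Transfer:\\ A Short Proof of the Linear RNN Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does the stationary scaling law for sketched linear RNNs require? Chen, Zheng, Liu, Zhou and Zhou determined the approximation, bias and variance rates of gradient descent trained on dependent, nonstationary trajectories. We give a short proof of their theorem in both spectral regimes, including the oracle-shift bound and the total-risk comparison. It rests on three observations. All the sketched covariances are comparable to diagonal matrices in one basis. Centered quadratic statistics of a trajectory have the same moments, up to constants, as those of its independent inputs. Scalar comparisons with ridge regression then control the empirical iterate directly. The proof also weakens the sample condition to $NP\gtrsim k^{1+(\alpha-\theta)_+}$, where $k$ counts the learned directions and $\alpha,\theta$ are the innovation and initialization exponents. This condition involves neither the width nor logarithms.
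\end{abstract}

\section{Introduction}

Suppose a linear predictor is trained on trajectories that start away from equilibrium and is tested at equilibrium. Its samples are dependent, and its training and test covariances do not commute. Which of these difficulties survive if we only want the risk up to constants?

Scaling laws for sketched regression with independent samples are due to \citet{lin2024,lin2025}. \citet{chen2026} obtained such a law for a linear recurrent teacher, and found that a heavy initialization spectrum changes the bias and variance rates. Their proof is the only one we know of. It computes the rates for population gradient descent (GD) and transfers them to empirical GD by perturbing ordered matrix products. It also uses operator convexity, a martingale--coboundary decomposition, and chaining for Gaussian chaos.

We prove the same theorem without those steps and without using any lemma of that paper. We import only two standard bounds for i.i.d.\ Gaussians and the Weyl inequalities, all stated in Appendix~\ref{app:conventions}. The simplification has three sources.

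\begin{enumerate}
\item \textbf{One basis for all covariances.} In the Gram--Schmidt basis of the sketch columns, every sketched power-law covariance is comparable to a diagonal matrix. The proof is a summation by parts, and it reduces the traces we need to scalar sums.
\item \textbf{One comparison for time dependence.} The covariance of a whole trajectory is comparable to that of its initial state and innovations. Jensen's inequality then reduces both score bounds and covariance concentration to independent data.
\item \textbf{No population iterate.} We bound the empirical bias through singular values, and bound the empirical variance from below by completing a square. The only matrix function we perturb is the inverse.
\end{enumerate}

\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on the fixed data in Assumptions~\ref{as:teacher}--\ref{as:steps}. Between positive semidefinite matrices, these symbols refer to the Loewner order $\preceq$. We write $\|X\|$ for the operator norm, $\mu_j(X)$ for the $j$-th largest singular value, and $\|X\|_D=\|XD^{1/2}\|_F$. Expectations are conditional on the sketch. Our $A,\Sigma,D,Q,R$ are called $A_*,\Sigma_\infty,G_\infty,\widehat E,\mathsf H$ by \citet{chen2026}.

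\section{Preliminary}

\subsection{Problem Setup}

The model and assumptions are those of \citet{chen2026}.

\paragraph{Teacher and sketch.}
There are $N$ trajectories of length $P\ge2$ in $\mathbb R^d$,
\[
x_{i,p+1}=Ax_{i,p}+\xi_{i,p+1},\qquad 1\le i\le N,\quad 0\le p<P,
\]
driven by independent $x_{i,0}\sim\mathcal N(0,\Sigma_0)$ and $\xi_{i,p}\sim\mathcal N(0,\Sigma_\xi)$. The student sees $u_{i,p}=Sx_{i,p}$. The sketch $S\in\mathbb R^{M\times d}$ has i.i.d.\ $\mathcal N(0,1/M)$ entries, and $d\ge C_{\rm amb}M$ for a large constant $C_{\rm amb}$.

\paragraph{Training regression.}
Put $n=NP$, $H=P^{-1}\sum_{p<P}\Cov(x_{i,p})$, and
\[
\widehat G=\frac1n\sum_{i}\sum_{p<P}u_{i,p}u_{i,p}^\top,\qquad
\widehat C=\frac1n\sum_{i}\sum_{p<P}u_{i,p+1}u_{i,p}^\top .
\]
Their means are $G=SHS^\top$ and $SAHS^\top$. The training oracle is $B^*=SAHS^\top G^{-1}$, so the score $Q=\widehat C-B^*\widehat G$ has mean zero.

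\paragraph{Stationary evaluation.}
Let $\Sigma=\sum_{q\ge0}A^q\Sigma_\xi (A^\top)^q$ and $D=S\Sigma S^\top$. For $x\sim\mathcal N(0,\Sigma)$ and a fresh innovation $\xi$, a predictor $B$ has loss
\[
\tfrac12\E\|S(Ax+\xi)-BSx\|^2=\tfrac12\Tr(S\Sigma_\xi S^\top)+\tfrac12\|\mathcal R(B)\|_F^2,
\qquad \mathcal R(B):=(SA-BS)\Sigma^{1/2}.
\]
The minimizer $B_\infty^*=SA\Sigma S^\top D^{-1}$ satisfies
\begin{equation}\label{eq:normal}
(SA-B_\infty^*S)\Sigma S^\top=0,\qquad
\|\mathcal R(B)\|_F^2=\|\mathcal R(B_\infty^*)\|_F^2+\|B-B_\infty^*\|_D^2 .
\end{equation}

\paragraph{Safeguarded gradient descent.}
Given steps $\eta_1,\dots,\eta_L$ with maximum $\eta_{\max}$ and sum $R$, set $\bar\eta_t=\eta_t\min\{1,(2\eta_{\max}\|\widehat G\|)^{-1}\}$. The iteration is $B_0=0$, $B_t=B_{t-1}-\bar\eta_t(B_{t-1}\widehat G-\widehat C)$. Define
\[
\psi(z)=\prod_{t=1}^L(1-\bar\eta_tz),\qquad
g(z)=\sum_{t=1}^L\bar\eta_t\prod_{t'>t}(1-\bar\eta_{t'}z),\qquad
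\widehat\psi=\psi(\widehat G),\quad \widehat g=g(\widehat G).
\]
Telescoping gives $zg(z)=1-\psi(z)$. For every sample,
\begin{equation}\label{eq:gd}
0\preceq\widehat\psi\preceq I,\qquad 0\preceq\widehat g\preceq RI,\qquad
B_L=\widehat C\widehat g=B^*-B^*\widehat\psi+Q\widehat g .
\end{equation}

\subsection{Standing assumptions}

The matrices $A,\Sigma_\xi,\Sigma_0$ share an orthonormal eigenbasis. Since the law of $S$ is rotation invariant, we take them to be diagonal.

\begin{assumption}[Teacher]\label{as:teacher}
$0<A_{jj}\le\rho<1$ and $A_{jj}\asymp j^{-r}$, where $0<2r<1$.
\end{assumption}

\begin{assumption}[Covariances]\label{as:cov}
$(\Sigma_\xi)_{jj}\asymp j^{-\alpha}$ and $(\Sigma_0)_{jj}\asymp j^{-\theta}$, where $\alpha,\theta>1$ and $\theta\ge\alpha-2r$.
\end{assumption}

\begin{assumption}[Learning rates]\label{as:steps}
The steps are deterministic, $R\gtrsim1$, and $0<\eta_t\le\eta_0$ for a sufficiently small constant $\eta_0$.
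\end{assumption}

\section{Main result}

The four risk components are
\begin{align*}
\mathrm{Approx}&=\tfrac12\|\mathcal R(B_\infty^*)\|_F^2,&
\mathrm{Shift}&=\tfrac12\|B^*-B_\infty^*\|_D^2,\\
\mathrm{Bias}&=\tfrac12\E\|B^*\widehat\psi\|_D^2,&
\mathrm{Var}&=\tfrac12\E\|Q\widehat g\|_D^2,
\end{align*}
and the total excess risk is $\mathcal E=\frac12\E\|\mathcal R(B_L)\|_F^2$.

\begin{proposition}[Risk decomposition and comparison]\label{prop:risk}
We have
\begin{equation}\label{eq:decomp}
\mathcal E=\mathrm{Approx}+\tfrac12\E\big\|(B^*-B_\infty^*)-B^*\widehat\psi+Q\widehat g\big\|_D^2 .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}, and on its sketch event, $\mathcal E\asymp\mathrm{Approx}+\mathrm{Bias}+\mathrm{Var}$.
\end{proposition}

\begin{theorem}[Stationary scaling law]\label{thm:main}
Let Assumptions~\ref{as:teacher}--\ref{as:steps} hold, and put
\[
b=\alpha+2r-1,\qquad \delta=(\alpha-\theta)_+,\qquad k=R^{1/\alpha}+(R/P)^{1/\theta}.
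\]
Suppose that, for a small enough constant $c_{\rm unsat}$ and a large enough constant $C_{\rm samp}$,
\begin{equation}\label{eq:hyp}
R(M^{-\alpha}+P^{-1}M^{-\theta})\le c_{\rm unsat},\qquad NP\ge C_{\rm samp}\,k^{1+\delta}.
\end{equation}
Then, with probability at least $1-e^{-\Omega(M)}$ over $S$,
\[
\boxed{\mathrm{Approx}\asymp M^{-b}},\qquad
\boxed{\mathrm{Shift}\lesssim M^{-b}\Big(\frac{M^\delta}{P+M^\delta}\Big)^2},
\]
\[
\boxed{\mathrm{Bias}\asymp k^{-b}},\qquad
\boxed{\mathrm{Var}\asymp\frac{k}{NP(1+k^\delta/P)}}.
\]
No constant depends on $d,M,N,P,L$ or the schedule. The rates specialize as follows.

\smallskip\noindent\textbf{Regime I: $\theta\ge\alpha$.}
\[
\mathrm{Shift}\lesssim P^{-2}M^{-b},\qquad \mathrm{Bias}\asymp R^{-b/\alpha},\qquad \mathrm{Var}\asymp R^{1/\alpha}/(NP).
\]
\textbf{Regime II: $\alpha-2r\le\theta<\alpha$.} For $R\lesssim P^{\alpha/\delta}$, Bias and Var are as in Regime I. For $R\gtrsim P^{\alpha/\delta}$,
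\[
\mathrm{Bias}\asymp(R/P)^{-b/\theta},\qquad \mathrm{Var}\asymp N^{-1}(R/P)^{(1-\alpha+\theta)/\theta}.
\]
\end{theorem}

\paragraph{Proof sketch.}
There is a symmetric matrix $\Lambda$ with eigenvalues $1,\dots,M$ such that
\[
D\asymp\Lambda^{-\alpha},\qquad G\asymp\Lambda^{-\alpha}(I+\Lambda^\delta/P).
\]
Both oracles have singular values $O(j^{-r})$. One estimate on the stationary residual then bounds both Approx and Shift. Passing to independent data gives $\E[Q^\top Q]\asymp G/n$ and concentration of $\widehat G$ at the scale $1/R$. Comparing $\psi$ and $g$ with the ridge filter $(z+1/R)^{-1}$ gives
\[
\|\widehat\psi D^{1/2}\|+R^{-1}\|\widehat gD^{1/2}\|\lesssim k^{-\alpha/2}.
\]
The first term bounds Bias from above. The second shows that the learned map has too few large singular values, which bounds Bias from below. Both bounds on Var reduce to traces of functions of $\Lambda$. The appendices contain the full proof.

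\subsection{Interpretations}

\paragraph{The original theorem is a special case.}
\citet{chen2026} state these conclusions, with $1-\beta_\alpha$ written for $-b$, under the same unsaturation condition and the sample condition
\[
NP\gtrsim\frac{k+\log(M+R+2)}{(1-\rho)^2}\Big(\frac Mk\Big)^{1-2r}
\Big(1+\frac{k^\delta}{P}\Big)\big(1+\min\{P,M^\delta\}\big)\log^2(e+R).
\]
Unsaturation gives $k\le M$, hence $(1+k^\delta/P)\min\{P,M^\delta\}\ge k^\delta$. Their right-hand side is therefore at least $k^{1+\delta}$, and their hypotheses imply \eqref{eq:hyp}. In Regime I, a large constant number of transitions per learned direction now suffices at any admissible width. We do not claim that \eqref{eq:hyp} is necessary.

\paragraph{What has been replaced.}
Table~\ref{tab:compare} compares the two proofs step by step.

\begin{table}[ht]
\centering\small
\caption{The original ingredients and their replacements.}\label{tab:compare}
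\begin{tabularx}{\linewidth}{lXX}
\toprule
Step & \citet{chen2026} & This paper\\
\midrule
Aligning $D$ with $G$ & Pick functions and the Hansen--Pedersen inequality & Summation by parts\\
Score covariance & Poisson equation, martingale decomposition, coercivity & Jensen's inequality and a sum of uncorrelated terms\\
Concentration & Chaining for the trajectory chaos & The same Jensen step and the i.i.d.\ bound\\
Shift & Three separate estimates & One estimate, shared with Approx\\
Bias & Source estimates on dyadic spectral blocks & Weyl inequalities\\
Empirical GD & Population rates and two ordered-product transfers & Perturbation of one inverse\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related work}

\paragraph{The original analysis.}
The model, the rates and the total-risk comparison are due to \citet{chen2026}. We also keep several of their ideas, and prove them in the form we need. These are the two-block lower bound for Approx, the control of leading coordinates by trailing ones through the normal equation, and the use of $\alpha>2\delta$ to localize $D$. We use their regularized covariance event and their fourth-moment treatment of its complement. Our lower bound for Bias is a version of their low-rank barrier, applied directly to the empirical filter.

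\paragraph{Sketched scaling laws.}
The splitting of a Gaussian sketch into a well-conditioned head and a nearly isotropic tail comes from \citet{lin2024}, who used it to find the eigenvalues of a sketched covariance. Lemma~\ref{lem:basis} adds that one basis serves all the covariances at once. \citet{lin2025} treat data reuse, and \citet{chen2026b} treat softmax regression, both with independent samples.

\paragraph{Dependent Gaussian data.}
Bounding the covariance of a whole stacked path is a standard device in time series \citep{basu2015}. It is also classical that Loewner order between Gaussian covariances gives convex order \citep{muller2001}. Lemma~\ref{lem:indep} combines these two ideas for centered quadratic statistics. See \citet{han2020} for covariance bounds under more general dependence, and \citet{tu2024} for regression from many trajectories.

\paragraph{Early stopping and ridge regression.}
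Reading GD as a regularization method comparable to ridge regression has a long history \citep{yao2007,ali2019,wu2025}. Exchanging regularized empirical and population covariances is equally standard \citep{pillaud2018,lin2025}. Here we need two-sided bounds in a test norm that differs from the training norm, with a score that depends on the design.

\section{Conclusion}

Up to constants, the sketched recurrent model has simultaneously diagonal covariances and independent samples. Once these two facts are isolated, the stationary scaling law follows from elementary matrix inequalities, under a sample condition free of the width. The reduction to independent data uses Gaussian inputs and the condition $\theta\ge\alpha-2r$. We leave open what happens without them, and whether $k^{1+\delta}$ transitions are needed in Regime II.

\appendix

\section{Preliminaries and proofs of the main statements}

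The auxiliary lemmas in Appendix~\ref{app:aux} rely only on the setup and Appendix~\ref{app:conventions}, and may be read directly after it.

\subsection{Spectral comparisons and conventions}\label{app:conventions}

\paragraph{Scales.}
Put $\zeta=\min\{\alpha,\theta\}=\alpha-\delta$. The assumptions give $\delta\le2r<1<\zeta$, and hence $\alpha<2\zeta$. Define
\[
s_\ell=1+\ell^\delta/P,\qquad h(\ell)=\ell^{-\alpha}s_\ell=\ell^{-\alpha}+\ell^{-\zeta}/P,\qquad
\lambda=1/R,\qquad W=G+\lambda I .
\]
Both $k^{-\alpha}$ and $k^{-\theta}/P$ are at most $\lambda$. One of them is $\gtrsim\lambda$, because one summand of $k$ is at least $k/2$. As $k\gtrsim1$, this gives
\begin{equation}\label{eq:cutoff}
\lambda\asymp h(k)=k^{-\alpha}s_k
\end{equation}
in both regimes. We round $k$ up to an integer, which changes only constants. Decreasing $c_{\rm unsat}$ makes $k/M$ as small as we wish.

\paragraph{Profiles.}
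A \emph{profile} $f$ is a finite positive combination of powers $\ell^{-q}$ with $\zeta\le q\le2\alpha$. For $y\ge1$ and integers $m\ge1$,
\begin{equation}\label{eq:profile}
y^{-2\alpha}\le \frac{f(y\ell)}{f(\ell)}\le y^{-\zeta},\qquad \sum_{j>m}f(j)\lesssim mf(m).
\end{equation}
A diagonal matrix $T$ \emph{has profile $f$} if $T_{jj}\asymp f(j)$. We have $\Cov(x_{i,p})=\Sigma+A^{2p}(\Sigma_0-\Sigma)$, and this matrix dominates $\Sigma_\xi$ for $p\ge1$. Averaging over $p$, and using $\Sigma\asymp\Sigma_\xi$, gives
\begin{equation}\label{eq:H}
|H_{jj}-\Sigma_{jj}|\lesssim j^{-\zeta}/P,\qquad
H\asymp P^{-1}\Sigma_0+(1-P^{-1})\Sigma_\xi .
\end{equation}
So $H$ has profile $h$, both $\Sigma$ and $\Sigma_\xi$ have profile $\ell^{-\alpha}$, and $\Sigma_0+\Sigma_\xi$ has profile $\ell^{-\zeta}$. The products $AH$, $A\Sigma$, $A^2\Sigma$ and $H^2$ have profiles as well. All constants are uniform in $P$.

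\paragraph{Blocks.}
The subscripts $\hd$, $\tl$ and $\far$ restrict the ambient index to
\[
j\le M/4,\qquad j>M/4,\qquad K_0M<j\le(K_0+4)M,
\]
respectively. The integer $K_0\ge1$ is chosen as follows. Since $\|A_\hd\|_F\gtrsim M^{1/2-r}$ and $\|A_\far\|_F\lesssim K_0^{-r}M^{1/2-r}$, a large constant $K_0$ gives
\begin{equation}\label{eq:K0}
\tfrac14\|A_\hd\|_F-64\|A_\far\|_F\gtrsim M^{1/2-r}.
\end{equation}
We require $C_{\rm amb}\ge K_0+4$.

\paragraph{Covariance event.}
For a constant $\varepsilon\in(0,1/2]$, let
\[
\mathcal G=\big\{\|W^{-1/2}(\widehat G-G)W^{-1/2}\|\le\varepsilon s_k^{-1/2}\big\}.
\]
On $\mathcal G$ we have $\widehat G\preceq2G+\varepsilon\lambda I$. The lower bounds use the index $m=Kk$ for a large integer $K$. We choose $K$ first, then $\varepsilon$, then $c_{\rm unsat}$ and $C_{\rm samp}$. The implied constants in Appendix~\ref{app:aux} depend on none of these four. Tightening the last two only strengthens the hypotheses, so it affects no constant already obtained.

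\paragraph{Imported results.}
\begin{enumerate}
\item[(F1)] Let $X$ be a $p\times q$ standard Gaussian matrix with $p\ge q$, and let $u\ge0$. Each of the bounds $\mu_1(X)\le\sqrt p+\sqrt q+u$ and $\mu_q(X)\ge\sqrt p-\sqrt q-u$ fails with probability at most $e^{-u^2/2}$ \citep[Theorem~II.13]{davidson2001}.
\item[(F2)] Let $\widehat V$ be the empirical second moment of $\ell$ independent $\mathcal N(0,V)$ vectors. For $\tau\ge1$ put $\gamma=(\Tr V+\tau\|V\|)/\ell$. Then $\|\widehat V-V\|\le C(\sqrt{\|V\|\gamma}+\gamma)$ with probability at least $1-e^{-\tau}$, for a universal $C$ \citep[Corollary~2]{kl2017}. Integrating the tail gives the same bound, with a larger universal $C$, for the $L^\tau$ norm of $\|\widehat V-V\|$.
\item[(F3)] $\mu_{i+j-1}(X+Y)\le\mu_i(X)+\mu_j(Y)$ and $\mu_{i+j-1}(XY)\le\mu_i(X)\mu_j(Y)$ \citep[Theorem~3.3.16]{horn1991}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

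Fix a sketch in the event of Lemma~\ref{lem:basis}. The four boxed rates are Lemmas~\ref{lem:approx-up}--\ref{lem:shift}, \ref{lem:bias-up}--\ref{lem:bias-low} and \ref{lem:var-up}--\ref{lem:var-low}. In Regime I, $\delta=0$ and $k\asymp R^{1/\alpha}$. In Regime II, the two summands of $k$ coincide at $R=P^{\alpha/\delta}$, where both equal $P^{1/\delta}$. Below this value, $k\asymp R^{1/\alpha}$ and $s_k\asymp1$. Above it, $k\asymp(R/P)^{1/\theta}$ and $s_k\asymp k^\delta/P$. Substitution gives the stated forms. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}

Identity \eqref{eq:decomp} follows from \eqref{eq:normal} and \eqref{eq:gd}. Theorem~\ref{thm:main} and the triangle inequality give
\begin{equation}\label{eq:triangle}
\mathcal E\lesssim k^{-b}+\mathrm{Var},\qquad \mathrm{Var}\lesssim\mathcal E+k^{-b}.
\end{equation}
It remains to prove $\mathcal E\gtrsim k^{-b}$.

Let $I-\Pi$ project onto the top $m$ eigenvectors of the matrix $\Theta$ in Lemma~\ref{lem:score}. Then $\Tr(\Pi\Theta)\lesssim k^{1-\zeta}$. By \eqref{eq:gd}, the matrix $X=\mathcal R(B_L)+\Pi Q\widehat gS\Sigma^{1/2}$ differs from $\mathcal R(B^*-B^*\widehat\psi)$ by a matrix of rank at most $m$. So (F3) and \eqref{eq:barrier} give $\|X\|_F^2\ge m\,\mu_m(X)^2\gtrsim k^{-b}$ on $\mathcal G$. Taking expectations and applying Lemmas~\ref{lem:var-up} and~\ref{lem:var-low},
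\[
k^{-b}\le C\mathcal E+Ck^{1-\zeta}\,\mathrm{Var}.
\]
If $k$ exceeds a large constant $k_0$, insert the second bound of \eqref{eq:triangle} and absorb the term $k^{1-\zeta}k^{-b}$ on the left. If $k\le k_0$, then $\mathrm{Var}\lesssim k/n\lesssim1/C_{\rm samp}$, and the last term is absorbed once $C_{\rm samp}$ is large. \qed

\section{Approximation error}

Throughout this section $E=SA-B_\infty^*S$, so that $2\,\mathrm{Approx}=\|E\Sigma^{1/2}\|_F^2$.

\subsection{Upper bound}

\begin{lemma}\label{lem:approx-up}
$\mathrm{Approx}\lesssim M^{-b}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:oracle} gives $\|B_\infty^*\|_F\lesssim M^{1/2-r}$. If $T$ has profile $f$, Lemma~\ref{lem:basis}(ii) yields
\begin{equation}\label{eq:tail1}
\|E_\tl T_\tl^{1/2}\|_F\le\big(\sqrt M\|A_\tl\|+\|B_\infty^*\|_F\big)\|S_\tl T_\tl^{1/2}\|
\lesssim M^{1/2-r}f(M)^{1/2}.
\end{equation}
A diagonal $X$ with $|X_{jj}|\lesssim f(j)$ equals $T^{1/2}UT^{1/2}$ with $\|U\|\lesssim1$, so
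\begin{equation}\label{eq:tail2}
\|E_\tl X_\tl S_\tl^\top\|_F\lesssim M^{1/2-r}f(M).
\end{equation}
By Lemma~\ref{lem:basis}(i) and the normal equation $E\Sigma S^\top=0$,
\begin{equation}\label{eq:head}
\|E_\hd\Sigma_\hd\|_F\le4\|E_\hd\Sigma_\hd S_\hd^\top\|_F=4\|E_\tl\Sigma_\tl S_\tl^\top\|_F\lesssim M^{1/2-r-\alpha}.
\end{equation}
Since $\|\Sigma_\hd^{-1/2}\|\lesssim M^{\alpha/2}$, we get $\|E_\hd\Sigma_\hd^{1/2}\|_F\lesssim M^{-b/2}$. Inequality \eqref{eq:tail1} with $T=\Sigma$ gives the same bound for the tail.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:approx-low}
$\mathrm{Approx}\gtrsim M^{-b}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basis}(i) gives
\[
\|E_\hd\|_F\ge\tfrac14\|A_\hd\|_F-4\|B_\infty^*\|_F,\qquad
\|E_\far\|_F\ge\tfrac14\|B_\infty^*\|_F-4\|A_\far\|_F .
\]
Hence $\|E_\hd\|_F+16\|E_\far\|_F\gtrsim M^{1/2-r}$ by \eqref{eq:K0}. On both blocks $\Sigma_{jj}\gtrsim M^{-\alpha}$, and the claim follows.
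\end{proof}

\subsection{Population distribution shift}

\begin{lemma}\label{lem:shift}
$\mathrm{Shift}\lesssim M^{-b}\big(M^\delta/(P+M^\delta)\big)^2$. In particular, $\|\mathcal R(B^*)\|_F^2\lesssim M^{-b}$.
\end{lemma}

\begin{proof}
With $\Delta=H-\Sigma$, we have $B^*-B_\infty^*=EHS^\top G^{-1}=E\Delta S^\top G^{-1}$. By \eqref{eq:H}, $\|\Sigma_\hd^{-1}\Delta_\hd\|\lesssim M^\delta/P$. Use \eqref{eq:head} on the head, and \eqref{eq:tail2} with $f(\ell)=\ell^{-\zeta}/P$ on the tail. Together they give $\|E\Delta S^\top\|_F\lesssim M^{1/2-r-\zeta}/P$. By Lemma~\ref{lem:oracle},
\[
\|B^*-B_\infty^*\|_D\le\|E\Delta S^\top\|_F\,\|G^{-1}D^{1/2}\|
\lesssim M^{-b/2}\,\frac{M^{-\zeta}/P}{h(M)}=M^{-b/2}\frac{M^\delta}{P+M^\delta}.
\]
The second claim follows from \eqref{eq:normal} and Lemma~\ref{lem:approx-up}.
\end{proof}

\section{Bias bound}

\subsection{Upper bound}

\begin{lemma}\label{lem:bias-up}
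$\mathrm{Bias}\lesssim k^{-b}$.
\end{lemma}

\begin{proof}
We always have $\mu_j(\widehat\psi D^{1/2})\le\mu_j(D^{1/2})\lesssim j^{-\alpha/2}$. On $\mathcal G$, Lemma~\ref{lem:ridge} also bounds this singular value by $Ck^{-\alpha/2}$. By (F3) and Lemma~\ref{lem:oracle}, on $\mathcal G$,
\[
\|B^*\widehat\psi\|_D^2\le2\sum_j\mu_{2j-1}(B^*\widehat\psi D^{1/2})^2
\lesssim\sum_{j\ge1}j^{-2r}\max\{j,k\}^{-\alpha}\lesssim k^{-b}.
\]
Off $\mathcal G$, the left side is at most $\|B^*\|^2\Tr D\lesssim1$. By Lemma~\ref{lem:event}, this contributes $O(e^{-k})=O(k^{-b})$ to the expectation.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:bias-low}
$\mathrm{Bias}\gtrsim k^{-b}$. Moreover, on $\mathcal G$,
\begin{equation}\label{eq:barrier}
\mu_{2m}\big(\mathcal R(B^*-B^*\widehat\psi)\big)\gtrsim m^{-r-\alpha/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $B^\circ=B^*-B^*\widehat\psi=B^*\widehat G\widehat g$, so that $SA\Sigma^{1/2}=\mathcal R(B^\circ)+B^\circ S\Sigma^{1/2}$. We may assume $4m\le M$. Lemma~\ref{lem:basis}(iii), applied to $A^2\Sigma$, gives
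\[
\mu_{4m}(SA\Sigma^{1/2})\ge c\,m^{-r-\alpha/2}.
\]
On $\mathcal G$ we have $\mu_m(\widehat G)\lesssim h(m)+\varepsilon\lambda\lesssim\lambda(K^{-\zeta}+\varepsilon)$. By (F3) and Lemmas~\ref{lem:oracle} and~\ref{lem:ridge},
\[
\mu_{2m}(B^\circ S\Sigma^{1/2})\le\mu_m(B^*)\,\mu_m(\widehat G)\,\|\widehat gD^{1/2}\|
\le C\,m^{-r-\alpha/2}K^{\alpha/2}(K^{-\zeta}+\varepsilon).
\]
Because $\alpha<2\zeta$, we can choose $K$ large and then $\varepsilon$ small so that $CK^{\alpha/2}(K^{-\zeta}+\varepsilon)\le c/2$. Now (F3) proves \eqref{eq:barrier}, which implies $\|\mathcal R(B^\circ)\|_F\gtrsim m^{-b/2}$. By Lemma~\ref{lem:shift}, on $\mathcal G$,
\[
\|B^*\widehat\psi\|_D\ge\|\mathcal R(B^\circ)\|_F-\|\mathcal R(B^*)\|_F\ge c\,m^{-b/2}-CM^{-b/2}\gtrsim k^{-b/2}
\]
once $c_{\rm unsat}$ is small. Finally, $\mathbb P(\mathcal G)\ge1/2$ by Lemma~\ref{lem:event}.
\end{proof}

\section{Variance bound}

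Both bounds begin with a samplewise inequality in which $Q$ is multiplied only by deterministic matrices. They therefore need no independence between $Q$ and $\widehat G$.

\subsection{Upper bound}

\begin{lemma}\label{lem:var-up}
For every deterministic orthogonal projector $\Pi$, with $\Theta$ as in Lemma~\ref{lem:score},
\[
\E\|\Pi Q\widehat g\|_D^2\lesssim\Tr(\Pi\Theta)\,\frac{k}{ns_k}.
\]
Taking $\Pi=I$ gives $\mathrm{Var}\lesssim k/(ns_k)$.
\end{lemma}

\begin{proof}
Use the last bound of Lemma~\ref{lem:ridge} on $\mathcal G$, and $\|\widehat g\|\le R$ off it:
\[
\|\Pi Q\widehat g\|_D^2\lesssim\|\Pi QW^{-1}\|_D^2+s_k^{-1}\|\Pi QW^{-1/2}\|_F^2+R^2\|\Pi Q\|_F^2\,\mathbf 1_{\mathcal G^c}.
\]
By Lemmas~\ref{lem:score} and~\ref{lem:event}, the expectation is at most $C\Tr(\Pi\Theta)/n$ times
\[
\Tr(DW^{-1}GW^{-1})+s_k^{-1}\Tr(GW^{-1})+R^2e^{-k}\Tr G .
\]
Since $G\preceq W$, the first two terms are $O(k/s_k)$ by \eqref{eq:traces}. The third is $O(1)$ because $R\lesssim k^\alpha$, and $k/s_k\ge1/2$.
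\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:var-low}
$\mathrm{Var}\gtrsim k/(ns_k)$.
\end{lemma}

\begin{proof}
Let $Y=\lambda(m^\alpha D+I)$. Expand $(\widehat g-Y^{-1})Y(\widehat g-Y^{-1})\succeq0$ and use $\lambda\widehat g^{\,2}\preceq\widehat g$. With the first bound of Lemma~\ref{lem:ridge}, this gives, for every sample,
\[
\lambda m^\alpha\,\widehat gD\widehat g\succeq\widehat g-Y^{-1}\succeq\tfrac12W^{-1}\mathbf 1_{\mathcal G}-Y^{-1}.
\]
For small $\varepsilon$, Lemmas~\ref{lem:score} and~\ref{lem:event} give $\E[Q^\top Q\mathbf 1_{\mathcal G}]\succeq(c-Ce^{-1/(2\varepsilon)})G/n\gtrsim G/n$. Taking the trace against $Q^\top Q$ and then expectations, we obtain
\[
\lambda m^\alpha n\,\mathrm{Var}\ge c\Tr(GW^{-1})-C\Tr(GY^{-1}).
\]
The first trace is $\asymp k$ by \eqref{eq:traces}. For the second, Lemma~\ref{lem:basis}(iii) gives
\[
\Tr(GY^{-1})\lesssim R\sum_{j\le m}h(j)(j/m)^\alpha+R\sum_{j>m}h(j)\lesssim R\,m\,h(m)\lesssim K^{1-\zeta}k,
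\]
where we used $h(j)(j/m)^\alpha=m^{-\alpha}s_j\le h(m)$ for $j\le m$. For large $K$ the first trace dominates. The claim follows because $\lambda m^\alpha\asymp K^\alpha s_k$ by \eqref{eq:cutoff}.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[A common basis]\label{lem:basis}
With probability at least $1-e^{-\Omega(M)}$, the following hold simultaneously for all $T$ with a profile $f$.
\begin{enumerate}
\item[(i)] The singular values of $S_\hd$ and $S_\far$ lie in $[1/4,4]$.
\item[(ii)] $S_\tl T_\tl S_\tl^\top\asymp f(M)I$.
\item[(iii)] $STS^\top\asymp f(\Lambda)$, where $\Lambda$ is symmetric, has eigenvalues $1,\dots,M$, and depends only on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is (F1) with $u=\sqrt M/4$. The far block then gives the lower bound in (ii). For $i\ge0$, (F1) shows that the columns with $4^{i-1}M<j\le4^iM$ form a matrix of norm at most $3\cdot2^i$, except with probability $e^{-4^iM/2}$. When all these bounds hold, \eqref{eq:profile} gives
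\[
\|S_\tl T_\tl S_\tl^\top\|\lesssim\sum_{i\ge0}4^if(4^{i-1}M)\lesssim f(M)\sum_{i\ge0}4^{i(1-\zeta)}\lesssim f(M).
\]

For (iii), let $M'=\lfloor M/4\rfloor$. Apply Gram--Schmidt to the first $M'$ columns of $S$, complete the result to an orthonormal basis $v_1,\dots,v_M$, and set $\Lambda=\sum_jj\,v_jv_j^\top$. For $j\le M'$, the matrix $S_{\le j}$ of the first $j$ columns has singular values in $[1/4,4]$. Hence $S_{\le j}S_{\le j}^\top\asymp\sum_{i\le j}v_iv_i^\top$. Put $c_j=f(j)-f(j+1)\ge0$ for $j<M'$, and $c_{M'}=f(M')$. Summation by parts gives
\[
S_\hd T_\hd S_\hd^\top\asymp\sum_{j\le M'}c_jS_{\le j}S_{\le j}^\top
\asymp\sum_{j\le M'}c_j\sum_{i\le j}v_iv_i^\top=\sum_{i\le M'}f(i)v_iv_i^\top .
\]
Add (ii), and note that $f(i)\asymp f(M)$ for $M'<i\le M$.
\end{proof}

We use no other property of the sketch. On this event $G\asymp h(\Lambda)$ and $D\asymp\Lambda^{-\alpha}$, so $D\lesssim G$ and $\Tr G\lesssim1$. Inversion reverses the Loewner order, so $W^{-1}\asymp(h(\Lambda)+h(k)I)^{-1}$. Splitting the resulting scalar sums at $k$ gives
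\begin{equation}\label{eq:traces}
\Tr(GW^{-1})\asymp k,\qquad
\Tr(DW^{-1})\lesssim\sum_{j\le k}\frac1{s_j}+R\sum_{j>k}j^{-\alpha}\lesssim\frac k{s_k}.
\end{equation}
The last step uses \eqref{eq:cutoff}, the bound $s_j\ge(j/k)^\delta s_k$ for $j\le k$, and $\delta<1$.

\begin{lemma}[Oracles and resolvents]\label{lem:oracle}
For $1\le j\le M$,
\[
\mu_j(B^*)+\mu_j(B_\infty^*)\lesssim j^{-r},\qquad
\|G^{-1}D^{1/2}\|\lesssim\frac{M^{-\alpha/2}}{h(M)},\qquad
\|W^{-1}D^{1/2}\|\lesssim Rk^{-\alpha/2}.
\]
\end{lemma}

\begin{proof}
Let $T\in\{H,\Sigma\}$ have profile $f$, and put $G_T=STS^\top\gtrsim f(M)I$. By Lemma~\ref{lem:basis}(i) and (ii),
\begin{equation}\label{eq:headinv}
\|T_\hd S_\hd^\top G_T^{-1}\|\le4\|S_\hd T_\hd S_\hd^\top G_T^{-1}\|=4\|I-S_\tl T_\tl S_\tl^\top G_T^{-1}\|\lesssim1 .
\end{equation}
The corresponding oracle is
\[
S_\hd A_\hd\,(T_\hd S_\hd^\top G_T^{-1})+S_\tl(AT)_\tl S_\tl^\top G_T^{-1}.
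\]
The first term has $j$-th singular value $O(j^{-r})$, and the second has norm $O(M^{-r})$. This proves the first claim.

Squaring does not preserve the Loewner order, so we bound $G^2$ directly. With $T=H$, \eqref{eq:headinv} says $S_\hd H_\hd^2S_\hd^\top\lesssim G^2$. Also $S_\tl H_\tl^2S_\tl^\top\asymp h(M)^2I\lesssim G^2$. Therefore $h(\Lambda)^2\asymp SH^2S^\top\lesssim G^2$. For $j\le\ell$ we have $h(j)^2/h(\ell)^2\ge(\ell/j)^{2\zeta}\ge(\ell/j)^\alpha$. Hence $j^{-\alpha}\le\ell^{-\alpha}(1+h(j)^2/h(\ell)^2)$ for all $j$ and $\ell$, and so
\[
D\lesssim\ell^{-\alpha}\big(I+G^2/h(\ell)^2\big).
\]
At $\ell=M$ this gives $D\lesssim M^{-\alpha}G^2/h(M)^2$. At $\ell=k$ it gives $D\lesssim k^{-\alpha}R^2W^2$.
\end{proof}

\begin{lemma}[Reduction to independent data]\label{lem:indep}
Set $\xi_{i,0}=x_{i,0}$, and stack $x=(x_{i,p})$ and $\xi=(\xi_{i,p})$ over $1\le i\le N$ and $0\le p\le P$. Let $F$ be a homogeneous quadratic map into a finite-dimensional normed space. Then, for every $\tau\ge1$,
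\[
\|F(x)-\E F(x)\|_{L^\tau}\asymp\|F(\xi)-\E F(\xi)\|_{L^\tau},
\]
with constants independent of $F$ and $\tau$.
\end{lemma}

\begin{proof}
Let $\Gamma=\Cov(\xi)$. The recursion reads $(I-J)\Gamma^{-1/2}x=\Gamma^{-1/2}\xi$, where $J$ is a block shift in time. Its block from time $0$ to time $1$ is $J_0=\Sigma_\xi^{-1/2}A\Sigma_0^{1/2}$, and its later blocks equal $A$. Since $\theta\ge\alpha-2r$, we have $\|J_0\|\lesssim1$. For $q\ge1$, $J^q$ is a block shift with blocks $A^{q-1}J_0$ or $A^q$, so $\|J^q\|\lesssim\rho^{q-1}$. Thus $I-J$ and its inverse $\sum_{q\ge0}J^q$ both have bounded norm, and
\[
\Cov(x)\asymp\Cov(\xi).
\]
Now let $X,Y$ be centered Gaussian vectors with $\Cov(X)\preceq\kappa\Cov(Y)$. Then $\sqrt\kappa\,Y$ has the law of $X+X'$ for an independent centered Gaussian $X'$. The bilinear part of $F(X+X')$ has mean zero given $X$, so
\[
\E\big[F(X+X')-\E F(X+X')\,\big|\,X\big]=F(X)-\E F(X).
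\]
Jensen's inequality gives $\|F(X)-\E F(X)\|_{L^\tau}\le\kappa\|F(Y)-\E F(Y)\|_{L^\tau}$. Apply this to $(x,\xi)$ and to $(\xi,x)$.
\end{proof}

In the next two proofs we write $w_{i,p}=S\xi_{i,p}$. These vectors are independent, with covariance $\Omega_0=S\Sigma_0S^\top$ at $p=0$ and $\Omega_p=\Omega_1=S\Sigma_\xi S^\top$ for $p\ge1$. By \eqref{eq:H} and Lemma~\ref{lem:basis},
\begin{equation}\label{eq:Omega}
\frac1P\sum_{p<P}\Omega_p\asymp G,\qquad \Omega_1\asymp\Lambda^{-\alpha},\qquad \Omega_0+\Omega_1\asymp\Lambda^{-\zeta}.
\end{equation}

\begin{lemma}[Score covariance]\label{lem:score}
Let $\Theta=\Omega_1+B^*(\Omega_0+\Omega_1)B^{*\top}$. Then $\mu_j(\Theta)\lesssim j^{-\zeta}$, so $\Tr\Theta\lesssim1$. For every deterministic orthogonal projector $\Pi$ and every event $\mathcal F$,
\[
\E[Q^\top Q]\gtrsim\frac Gn,\qquad
\E[Q^\top\Pi Q\,\mathbf 1_{\mathcal F}]\lesssim\mathbb P(\mathcal F)^{1/2}\,\Tr(\Pi\Theta)\,\frac Gn .
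\]
\end{lemma}

\begin{proof}
The bound on $\mu_j(\Theta)$ follows from \eqref{eq:Omega}, (F3) and $\|B^*\|\lesssim1$. Fix $a,v\in\mathbb R^M$. The variable $n\,a^\top Qv$ is a quadratic form in $x$ with mean zero. By Lemma~\ref{lem:indep}, its second moment is comparable to the variance of
\[
\sum_i\sum_{p<P}\Big[(a^\top w_{i,p+1})(v^\top w_{i,p})-(a^\top B^*w_{i,p})(v^\top w_{i,p})\Big].
\]
The $2n$ products here are pairwise uncorrelated: any two are independent, or some $w_{i,p}$ occurs exactly once in their product. Those of the first kind have variance $(a^\top\Omega_1a)(v^\top\Omega_pv)$. Those of the second kind have variance at most $2(a^\top B^*\Omega_pB^{*\top}a)(v^\top\Omega_pv)$. Summing and using \eqref{eq:Omega},
\[
(a^\top\Omega_1a)(v^\top Gv)\lesssim n\,\E(a^\top Qv)^2\lesssim(a^\top\Theta a)(v^\top Gv).
\]
Sum the left inequality over $a$ in an orthonormal basis. As $\Tr\Omega_1\asymp1$, this gives the lower bound.

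A centered Gaussian quadratic form $U$ can be written as $\sum_ic_i(z_i^2-1)$ with independent standard normal $z_i$. Hence $\E U^4=12(\sum c_i^2)^2+48\sum c_i^4\le15(\E U^2)^2$, and Cauchy--Schwarz gives $\E[U^2\mathbf 1_{\mathcal F}]\le4\,\mathbb P(\mathcal F)^{1/2}\E U^2$. Apply this to $U=a^\top Qv$, and sum over $a$ in an orthonormal basis of the range of $\Pi$.
\end{proof}

\begin{lemma}[Covariance event]\label{lem:event}
If $C_{\rm samp}$ is large enough in terms of $\varepsilon$, then $\mathbb P(\mathcal G^c)\le e^{-k/\varepsilon}$.
\end{lemma}

\begin{proof}
Let $\tau=k/\varepsilon$ and apply Lemma~\ref{lem:indep} to $F(x)=W^{-1/2}\widehat GW^{-1/2}$, with the operator norm. Here $F(\xi)=\widehat V_0+\widehat V_1$, where $\widehat V_0$ and $\widehat V_1$ are empirical second moments of $N$ and $N(P-1)$ i.i.d.\ Gaussian vectors with covariances
\[
V_0=P^{-1}W^{-1/2}\Omega_0W^{-1/2},\qquad V_1=(1-P^{-1})W^{-1/2}\Omega_1W^{-1/2}.
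\]
By \eqref{eq:traces} and \eqref{eq:Omega}, $\|V_1\|\lesssim1$ and $\Tr V_1\lesssim k$. Put $\omega=k^\delta/(Ps_k)=k^\delta/(P+k^\delta)\le1$. Keeping only $h(j)$ in the denominator for $j\le k$, and only $h(k)$ for $j>k$, we find
\[
\frac{j^{-\zeta}/P}{h(j)+h(k)}\le\omega\min\{1,(k/j)^\zeta\}.
\]
Since $\Omega_0\lesssim\Lambda^{-\zeta}$, this gives $\|V_0\|\lesssim\omega$ and $\Tr V_0\lesssim\omega k$.

The parameter $\gamma$ of (F2) is thus $O(\omega\tau/N)$ for $V_0$ and $O(\tau/n)$ for $V_1$. Because $s_k\le2k^\delta$, both are at most a constant times
\[
\frac{k^{1+\delta}}{\varepsilon ns_k}\lesssim\frac1{\varepsilon C_{\rm samp}s_k}.
\]
For large $C_{\rm samp}$, (F2) therefore gives $\|F(x)-\E F(x)\|_{L^\tau}\le e^{-1}\varepsilon s_k^{-1/2}$. Markov's inequality for the $\tau$-th moment finishes the proof.
\end{proof}

\begin{lemma}[Comparison with ridge regression]\label{lem:ridge}
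On $\mathcal G$,
\[
\widehat g\succeq\tfrac12W^{-1},\qquad
\|\widehat\psi D^{1/2}\|+\lambda\|\widehat gD^{1/2}\|\lesssim k^{-\alpha/2},\qquad
\|W^{1/2}(\widehat g-W^{-1})D^{1/2}\|\lesssim s_k^{-1/2}.
\]
\end{lemma}

\begin{proof}
On $\mathcal G$ we have $\|\widehat G\|\le2\|G\|+\lambda\lesssim1$, so $\bar\eta_t=\eta_t$ when $\eta_0$ is small. On the spectrum of $\widehat G$, then, $0\le\psi(z)\le e^{-Rz}\le\lambda/(z+\lambda)$. Together with $zg=1-\psi$ and $g(0)=R$, this gives $g\ge1/(z+\lambda)$. Also $(z+\lambda)g=1-\psi+\lambda g\le2$. Hence
\begin{equation}\label{eq:scalar}
0\le\psi\le\frac\lambda{z+\lambda},\qquad g\le\frac2{z+\lambda},\qquad
0\le g-\frac1{z+\lambda}=\frac{\lambda g-\psi}{z+\lambda}\le\frac{2\lambda}{(z+\lambda)^2}.
\end{equation}

Put $Z=\widehat G+\lambda I$. On $\mathcal G$, the matrix $W^{-1/2}ZW^{-1/2}$ is within $\frac12s_k^{-1/2}\le\frac12$ of $I$ in norm, so its inverse is within $s_k^{-1/2}$ of $I$. Since $D\lesssim W$,
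\begin{equation}\label{eq:resolvent}
\tfrac12W^{-1}\preceq Z^{-1}\preceq2W^{-1},\qquad
\|W^{1/2}(Z^{-1}-W^{-1})D^{1/2}\|\lesssim s_k^{-1/2}\asymp R^{1/2}k^{-\alpha/2}.
\end{equation}
The first claim follows from $\widehat g\succeq Z^{-1}$. Next, $\|W^{-1/2}\|\le R^{1/2}$, so \eqref{eq:resolvent} and Lemma~\ref{lem:oracle} give $\|Z^{-1}D^{1/2}\|\lesssim Rk^{-\alpha/2}$. By \eqref{eq:scalar}, $\|\widehat\psi Z\|\le\lambda$ and $\|\widehat gZ\|\le2$, which proves the second claim. Finally, \eqref{eq:scalar} gives $\|Z(\widehat g-Z^{-1})Z\|\le2\lambda$, and \eqref{eq:resolvent} gives $\|W^{1/2}Z^{-1}\|\le\sqrt{2R}$. Therefore
\[
\|W^{1/2}(\widehat g-Z^{-1})D^{1/2}\|\le2\lambda\|W^{1/2}Z^{-1}\|\,\|Z^{-1}D^{1/2}\|\lesssim R^{1/2}k^{-\alpha/2}.
\]
Adding the second bound of \eqref{eq:resolvent} proves the third claim.
\end{proof}

\end{document}
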